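\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Proximal Optimal Transport Is Exponentially Local}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The proximal optimal transport divergence interpolates between the Kullback--Leibler divergence, which is local in space, and the quadratic transport cost, which is not. We ask how far a change in the data is felt by the interpolant. For log-concave reference measures, and for semi-log-concave ones when the parameter $\varepsilon$ is small, we prove that the effect on the proximal minimizer, the transport plan and the divergence decays exponentially over an explicit length $\ell$, of order $\sqrt\varepsilon$ for small $\varepsilon$. The data distribution needs only a second moment. For a Gaussian reference the estimate on the minimizer is dimension-free, and its exponent is optimal within a factor of two. The proof rests on a weighted Hellinger inequality, obtained from a Pr\'ekopa--Leindler argument in each Laguerre cell. As consequences, the proximal operator can be approximated by one round of independent local problems, and the empirical divergence at the scale of the sample spacing satisfies a central limit theorem in every dimension.
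\end{abstract}

\maketitle

\section{Introduction}

Information divergences and transport costs respond differently when a distribution is modified in one place. The Kullback--Leibler (KL) divergence integrates a function of the likelihood ratio, so disjoint regions contribute independently. A transport problem couples all regions through its marginal constraints. If a little mass of the uniform law on $[0,1]$ is moved from one end to the other, the optimal map back to the uniform law shifts by the same amount everywhere in between.

Baptista, Birmpa, Katsoulakis, Rey-Bellet and Zhang \cite{BBKRZ} join these two discrepancies in the \emph{proximal optimal transport (OT) divergence}. For the quadratic cost it reads
\begin{equation}\label{eq:def}
\DD_\varepsilon(P\|Q)=\min_R\Big\{W_2^2(P,R)+\varepsilon\int\log\frac{dR}{dQ}\,dR\Big\},
\end{equation}
and the minimizer $R=\prox(P)$ defines the \emph{transport proximal operator}. In this paper we ask: \emph{if $P$ is changed in one region, how far away do the divergence and its optimizers notice?}

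For $Q=\mathcal N(0,I_d)$ the answer is as follows. Put $\ell^2=\varepsilon/(2+\varepsilon)$ and $\bar x=2x/(2+\varepsilon)$. Let $B$ be a closed convex set, and let $P_0,P_1$ be any probability measures with second moments that coincide on $\{x:\dist(\bar x,B)<r\}$. Then the densities $R_i=\prox(P_i)$ satisfy
\begin{equation}\label{eq:intro}
\int_B\big(\sqrt{R_0}-\sqrt{R_1}\big)^2dy\le 4e^{-r/\ell}.
\end{equation}
Borrowing a term from electrostatics, we call $\ell$ the \emph{screening length}.

\subsection{Why locality?}
In the OT-flow model \cite{OTflow}, as formulated in \cite[Section 5.3]{BBKRZ}, the first argument of \eqref{eq:def} is the data distribution and the second is a Gaussian. Locality then says which data determine the optimal flow in a given region. Our results have the following features.
\medskip
\begin{itemize}
\item{\bf Arbitrary data:} The measures $P_i$ may be empirical, lie on manifolds, or have gaps of any size. Neither density bounds nor regularity of the transport maps is assumed (Theorem \ref{thm:screening}).
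\medskip
\item{\bf Almost additivity:} Two separated parts of the data interact in $\DD_\varepsilon$ only through an exponentially small term, whatever lies between them (Theorem \ref{thm:additive}).
\medskip
\item{\bf Computation by patching:} Independent solutions on overlapping cubes of side $O(\ell(d+\log(1/\delta)))$ recover $\prox(P)$ with squared Hellinger error at most $\delta$ (Theorem \ref{thm:patch}).
\medskip
\item{\bf Gaussian fluctuations:} For $n$ samples and $\varepsilon\asymp n^{-2/d}$, the divergence from the uniform law on a convex body is asymptotically normal in every dimension, also when the samples are drawn from that law (Theorem \ref{thm:clt}).
\end{itemize}

\subsection{Related work}
The operator $\prox$ is one step of the Jordan--Kinderlehrer--Otto scheme \cite{JKO}. Jacobs, Kim and Tong \cite{JKT} proved that such steps preserve order and contract $L^1$. Cherf et al.\ \cite{Cherf} recently proved that they are Lipschitz for $W_2$, under a convexity condition that corresponds to our Assumption A-Q. Bounds on $L^p$ and Sobolev norms appear in \cite{DMS}, and quantitative stability of Brenier maps is studied in \cite{MDC,DM,WW}, among others. These estimates measure the total size of the response to a perturbation and do not locate it. We know of no earlier spatial decay estimate for \eqref{eq:def} that holds for arbitrary $P$. The nearest result that we know is the decay of sensitivity in network flow problems \cite{RT}, which relies on spectral information about the network. No such information is available here.

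Our method has several sources. Exponential weights are a classical route to decay in elliptic problems \cite{Agmon}. The Brunn--Minkowski inequality is applied to Laguerre cells in \cite{BCMO,MDC}. We use the transport proof of the Pr\'ekopa--Leindler inequality, which comes from the work of McCann \cite{McCann}, and keep the gain due to strong convexity, as Maurey does \cite{Maurey}. Without its weight, our main inequality is a Hellinger relative of the generalized Talagrand inequality \cite{Kolesnikov}, which bounds the distance between two Brenier maps by a relative entropy. The new observation is that the gain in each cell pays for an exponential weight, uniformly over all configurations of cells. The description of \eqref{eq:def} by cells is known \cite{LMSS}.

Domain decomposition for entropic balanced and unbalanced transport is developed in \cite{BS,MNS}. Those methods iterate between partitions, whereas Theorem \ref{thm:patch} needs a single round. The fluctuations of the quadratic matching cost on the flat torus, which corresponds to $\varepsilon=\infty$, were recently determined by Feng and Mordant \cite{FM} and Feng \cite{Feng}. Theorem \ref{thm:clt} concerns a different regime, and its proof uses the second-order Poincar\'e inequality of \cite{LPS}.

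\subsection{Organization}
Section \ref{sec:local} states the locality theorems and discusses their sharpness. Section \ref{sec:weighted} presents the weighted inequality behind them, and Section \ref{sec:appl} gives the two applications. The remaining proofs are in Appendices \ref{app:weighted}--\ref{app:appl}, and the examples are worked out in Appendix \ref{app:examples}.

\medskip
\paragraph*{\textbf{Notation}}
We write $\mathcal M_2$ for the finite nonnegative measures on $\R^d$ with finite second moment, and $|P|$ for the mass of $P$. Absolutely continuous measures are identified with their densities. For a weight $\chi\ge0$ we set
\[
H^2_\chi(R_0,R_1)=\int\chi\,\big(\sqrt{dR_0}-\sqrt{dR_1}\big)^2,
\]
and we write $H_B^2$ when $\chi=\mathbf 1_B$.

\section{Locality of proximal OT divergences}\label{sec:local}

We define the screening length in Section \ref{sec:length}. We then treat the optimizers in Section \ref{sec:opt} and the value of the divergence in Section \ref{sec:value}.

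\subsection{Definition of the screening length}\label{sec:length}
The following assumption is in force throughout, except in Proposition \ref{prop:sharp}(3).

\medskip\noindent
{\bf Assumption A-Q}: $Q=e^{-V}dy$ is a probability measure on $\R^d$, the function $V:\R^d\to(-\infty,\infty]$ is lower semicontinuous, and $V-\frac\kappa2|\cdot|^2$ is convex for some $\kappa>-2/\varepsilon$.

\begin{definition}
The \emph{screening length} is $\ell=(\kappa+2/\varepsilon)^{-1/2}$. The \emph{center} $\bar x$ of a point $x\in\R^d$ is the minimizer of the $\ell^{-2}$-strongly convex function
\[
U_x(y)=V(y)+|x-y|^2/\varepsilon .
\]
For a nonempty closed convex set $B$ and $r\ge0$, we put $B_r=\{x:\dist(\bar x,B)<r\}$.
\end{definition}

\begin{example}{(Admissible reference measures)}\label{ex:Q}
\begin{enumerate}
\item For $Q=\mathcal N(0,\sigma^2I_d)$ we take $\kappa=\sigma^{-2}$, and $\bar x=(2\ell^2/\varepsilon)x$.
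\item Every log-concave density is admissible for every $\varepsilon$, with $\ell=\sqrt{\varepsilon/2}$. If $Q$ is uniform on a convex body, $\bar x$ is the projection of $x$ onto the body.
\item A mixture of the Gaussians $\mathcal N(m,\sigma^2I_d)$ over means $|m|\le\rho$ has $\kappa=\sigma^{-2}-\rho^2\sigma^{-4}$. It is admissible for all sufficiently small $\varepsilon$.
\end{enumerate}
\end{example}

Since deleting data changes the mass, we extend \eqref{eq:def} to $P\in\mathcal M_2$ by minimizing over $|R|=|P|$. For $t>0$,
\begin{equation}\label{eq:hom}
\prox(tP)=t\,\prox(P),\qquad
\DD_\varepsilon(tP\|Q)=t\DD_\varepsilon(P\|Q)+\varepsilon|P|\,t\log t .
\end{equation}
The value is finite, as one sees by taking for $R$ a multiple of the restriction of $Q$ to a ball. The minimizer exists and is unique \cite[Section 2.2]{BBKRZ}. It has a density, so by Brenier's theorem the optimal plan $\pi_P(dx,dy)$ from $P$ to $\prox(P)$ is unique too.

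Given $P_0$ and $P_1$, we write $R_i=\prox(P_i)$ and $\pi_i=\pi_{P_i}$. Suppose that $P_0$ and $P_1$ have the same restriction to a Borel set $S$. A \emph{joining over $S$} is a measure $\Gamma(dx,dy_0,dy_1)$ whose $(x,y_i)$-marginal is the restriction of $\pi_i$ to $S\times\R^d$, for $i=0,1$.

\subsection{The transport proximal operator forgets distant data}\label{sec:opt}
Set $b=0$ in the Gaussian case of Example \ref{ex:Q}(1), and $b=\sqrt d$ otherwise.

\begin{theorem}[\bf Exponential screening]\label{thm:screening}
Let $B$ be a nonempty closed convex set. Let $P_0,P_1\in\mathcal M_2$ have mass at most one and coincide on $B_r$.
\begin{enumerate}
\item{\bf Proximal minimizers:}
\[
H_B^2(R_0,R_1)\le 4e^{b-r/\ell}.
\]
\item{\bf Transport plans:} There is a joining $\Gamma$ over $B_r$ such that, for all $\theta\in[0,1)$,
\[
\int_{\{y_0\in B\}\cup\{y_1\in B\}}|y_0-y_1|^2\,d\Gamma\le\frac{27\ell^2}{1-\theta^2}\,e^{\theta(b-r/\ell)}.
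\]
\end{enumerate}
\end{theorem}

When the $P_i$ have densities, we have $y_i=T_i(x)$ for the optimal maps $T_i$. Part (2) then compares the velocity fields $2(T_i(x)-x)$ that drive the gradient flow of \cite[Section 6]{BBKRZ}.

\begin{remark}[Origin of the length]
If $V$ is constant and we linearize formally around a constant density, the optimality condition becomes $(1-\ell^2\Delta)\,\delta R=\delta P$, whose Green function decays at rate $1/\ell$. Around a general $P$, the Laplacian is replaced by a linearized Monge--Amp\`ere operator with no upper or lower ellipticity bound. The theorem shows that exponential decay survives this degeneracy.
\end{remark}

\subsection{Proximal OT divergences are almost additive over separated regions}\label{sec:value}
For the KL divergence, the alternating sum below vanishes whenever $P_{\rm in}$ and $P_{\rm out}$ are mutually singular and its terms are finite.

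\begin{theorem}[\bf Inclusion--exclusion]\label{thm:additive}
Let $B$ be a nonempty closed convex set, and let $M,P_{\rm in},P_{\rm out}\in\mathcal M_2$ have masses that sum to at most one. Suppose that $P_{\rm in}$ is concentrated on $\{x:\bar x\in B\}$ and that $P_{\rm out}(B_r)=0$. Then, with $\DD=\DD_\varepsilon(\cdot\|Q)$,
\[
\big|\DD(M+P_{\rm in}+P_{\rm out})-\DD(M+P_{\rm in})-\DD(M+P_{\rm out})+\DD(M)\big|
\le 30\,\varepsilon\,e^{\sqrt d-r/(2\ell)}.
\]
\end{theorem}

The background $M$ is arbitrary and may fill the space between the other two measures. The proof is given in Appendix \ref{app:additive}.

\subsection{The screening length is optimal within a factor of two}

\begin{proposition}[\bf Sharpness]\label{prop:sharp}\leavevmode
\begin{enumerate}
\item{\bf The exponent:} Let $Q=\mathcal N(0,1)$ and $B=[-\ell,\ell]$. For all $\varepsilon,r>0$ there are probability measures $P_0,P_1\in\mathcal M_2$ that coincide on $B_r$ and satisfy
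\[
H_B^2(R_0,R_1)\ge c\,(1+r/\ell)^{-1}e^{-2r/\ell},
\]
where $c>0$ is universal.
\item{\bf The offset $\sqrt d$:} Let $Q$ be uniform on $[0,1]^d$ and $\varepsilon=2$, so that $\ell=1$. There are a half-space $B$ and two Dirac masses that both vanish on $B_{\sqrt d/4}$, with $\liminf_{d\to\infty}H_B^2(R_0,R_1)\ge1$.
\item{\bf The reference measure:} Let $Q$ be uniform on $\{0,\dots,N\}$. There are measures of mass at most one that differ only at the point $-1/2$ and satisfy $H^2_{[N/2,\infty)}(R_0,R_1)\ge\frac18(N+1)^{-2}$ for every $\varepsilon$.
\end{enumerate}
\end{proposition}

Thus some assumption on $Q$ is needed, and the best general decay rate in Theorem \ref{thm:screening}(1) lies between $1/\ell$ and $2/\ell$. We do not determine it within this interval.

\section{A weighted Hellinger inequality for the transport proximal operator}\label{sec:weighted}

Theorem \ref{thm:screening} follows from two estimates, both proved in Appendix \ref{app:weighted}. The first shows that the common part of two inputs contributes nothing to a weighted distance between the outputs.

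\begin{theorem}[\bf Weighted Hellinger inequality]\label{thm:weighted}
Let $P_0,P_1\in\mathcal M_2$ coincide on a Borel set $S$. There is a joining $\Gamma$ over $S$ with the following property. If $g\ge0$ is convex and $1$-Lipschitz, $\theta\in[0,1]$ and $\chi=e^{-\theta g/\ell}$, then
\begin{multline}\label{eq:weighted}
H_\chi^2(R_0,R_1)+\int\big(\chi(y_0)+\chi(y_1)\big)\Big(e^{(1-\theta^2)|y_0-y_1|^2/(8\ell^2)}-1\Big)d\Gamma\\
\le\sum_{i=0,1}\int_{\{x\notin S\}}\chi(y)\,d\pi_i .
\end{multline}
\end{theorem}

The idea is as follows. When the two plans send the same mass to $y_0$ and $y_1$, the overlap $\sqrt{R_0R_1}$ at the midpoint gains a factor $e^{|y_0-y_1|^2/(8\ell^2)}$. Moving the weight to the midpoint costs at most a factor $\cosh(|y_0-y_1|/(2\ell))$, which is smaller. By monotonicity of the plans, no midpoint is counted twice.

The second estimate shows that mass stays near its center.

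\begin{proposition}[\bf Gaussian tails of the displacement]\label{prop:disp}
Let $P\in\mathcal M_2$ and $t\ge0$. Then
\begin{equation}\label{eq:disp}
\int e^{t|y-\bar x|/\ell}\,d\pi_P\le e^{t^2/2+t\sqrt d}\,|P| .
\end{equation}
In the Gaussian case, every convex $1$-Lipschitz function $g$ satisfies
\begin{equation}\label{eq:dispG}
\int e^{t(g(\bar x)-g(y))/\ell}\,d\pi_P\le e^{t^2/2}\,|P| .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:screening}]
Take $g=\dist(\cdot,B)$ and $S=B_r$. For $x\notin S$ we have $\chi(y)\le e^{-\theta r/\ell}e^{\theta(g(\bar x)-g(y))/\ell}$. Proposition \ref{prop:disp} therefore gives
\begin{equation}\label{eq:rhs}
\sum_{i=0,1}\int_{\{x\notin S\}}\chi(y)\,d\pi_i\le2\sqrt e\,e^{\theta(b-r/\ell)}.
\end{equation}
Since $\chi=1$ on $B$, part (1) follows from \eqref{eq:weighted} with $\theta=1$. Part (2) follows from $e^s-1\ge s$ and $16\sqrt e<27$.
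\end{proof}

\section{Algorithmic and statistical aspects of locality}\label{sec:appl}

Both results of this section are proved in Appendix \ref{app:appl}.

\subsection{The proximal operator can be assembled from independent local problems}

\begin{theorem}[\bf One round of domain decomposition]\label{thm:patch}
Let $P\in\mathcal M_2$ be a probability measure, let $\delta\in(0,1]$, and put $r=\ell\,(4d+\log(1/\delta))$. Tile $\R^d$ by a grid of closed cubes $K$ of side $r$, and define the density
\[
\widehat R=\sum_K\mathbf 1_K\,\prox(P|_{K_r}).
\]
Then $H^2_{\R^d}(\widehat R,\prox(P))\le\delta$.
\end{theorem}

Each data point enters at most $3^d$ subproblems, and the subproblems exchange no information. The width $r$ depends neither on the number of data points nor on their positions. In particular, inserting or deleting a point requires solving at most $3^d$ subproblems again, followed by the rescaling \eqref{eq:hom}.

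\subsection{Empirical proximal OT divergences have Gaussian fluctuations}
We now let the screening length be comparable to the spacing between samples.

\begin{theorem}[\bf Central limit theorem]\label{thm:clt}
Let $d\ge1$ and let $Q$ be uniform on a convex body $\Omega\subset\R^d$. Let $\widehat P_n$ be the empirical measure of $n$ independent samples from a bounded density on $\Omega$, which may be $Q$ itself. Fix $\alpha>0$, and put $\varepsilon_n=\alpha n^{-2/d}$ and $Z_n=\DD_{\varepsilon_n}(\widehat P_n\|Q)$. There are $c,C>0$ such that, for all large $n$,
\[
cn^{-1-4/d}\le\Var Z_n\le Cn^{-1-4/d}
\]
and
\[
W_1\Big(\mathrm{Law}\Big(\frac{Z_n-\E Z_n}{\sqrt{\Var Z_n}}\Big),\,\mathcal N(0,1)\Big)\le Cn^{-1/4}.
\]
\end{theorem}

The link with locality is Lemma \ref{lem:diff}, which bounds the interaction of two sample points, in every configuration, by a quantity that decays exponentially in their distance.

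\appendix

\section{Proofs of the estimates in Section \ref{sec:weighted}}\label{app:weighted}

We argue with finitely supported measures and then pass to the limit. The two lemmas that allow this are standard, and we include their short proofs. Put
\[
G(P)=\DD_\varepsilon(P\|Q)/\varepsilon-|P|.
\]

\begin{lemma}\label{lem:cells}
Let $P=\sum_{j=1}^mp_j\delta_{x_j}$, with distinct $x_j$ and $p_j>0$, and write $U_j=U_{x_j}$. There is a unique $a\in\R^m$ such that the density $R=\max_je^{a_j-U_j}$ gives mass $p_j$ to each cell
\[
C_j=\big\{y:\ a_j-|x_j-y|^2/\varepsilon>a_k-|x_k-y|^2/\varepsilon\ \text{ for all }k\ne j\big\}.
\]
Moreover $R=\prox(P)$ and $\pi_P=\sum_j\delta_{x_j}\otimes R|_{C_j}$. As a function of $p\in(0,\infty)^m$, $G(P)$ is convex and differentiable, with gradient $a$.
\end{lemma}

\begin{proof}
The function $\Phi(a)=\int\max_je^{a_j-U_j}dy$ is finite and convex, and $\Phi(a)\ge c\sum_je^{a_j}$ for some $c>0$. Hence $p\cdot a-\Phi(a)$ has a maximizer. The cells cover $\R^d$ up to finitely many hyperplanes, so $\partial_j\Phi(a)=R(C_j)$ by dominated convergence. The maximizers are therefore exactly the vectors with $R(C_j)=p_j$ for all $j$.

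Fix a maximizer. We have $|x_j-y|^2/\varepsilon+\log(dR/dQ)(y)\ge a_j$, with equality on $C_j$. For any competitor $R'$ of finite cost and any plan $\pi'$ from $P$ to $R'$, this gives
\begin{equation}\label{eq:verify}
\frac1\varepsilon\int|x-y|^2d\pi'+\int\log\frac{dR'}{dQ}\,dR'\ge p\cdot a+\int\log\frac{dR'}{dR}\,dR'\ge p\cdot a .
\end{equation}
Equality holds for $R$ and the stated plan, so these are the optimizers. They are unique, and they determine $a$. Finally, $G(P)=\max_a\{p\cdot a-\Phi(a)\}$ is a Legendre transform with a unique maximizer, which is then its gradient.
\end{proof}

Adding the inequalities that define two different cells gives
\begin{equation}\label{eq:mono}
(y-y')\cdot(x_j-x_k)>0\qquad\text{for } y\in C_j,\ y'\in C_k,\ j\ne k.
\end{equation}
Similarly, adding $U_x(\bar x')\ge U_x(\bar x)+|\bar x-\bar x'|^2/(2\ell^2)$ to the same inequality with $x$ and $x'$ exchanged gives
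\begin{equation}\label{eq:monobar}
\tfrac2\varepsilon(\bar x-\bar x')\cdot(x-x')\ge\ell^{-2}|\bar x-\bar x'|^2 .
\end{equation}
Thus $x\mapsto\bar x$ is monotone and continuous.

\begin{lemma}\label{lem:stab}
If $P^k\to P$ weakly in $\mathcal M_2$ and the second moments converge, then $G(P^k)\to G(P)$ and $\pi_{P^k}\to\pi_P$ weakly.
\end{lemma}

\begin{proof}
A fixed compactly supported competitor, scaled to the right mass, shows that
\[
0\le\DD_\varepsilon(P^k\|Q)-\varepsilon|P^k|\log|P^k|\le C\int(1+|x|^2)\,dP^k.
\]
This settles the case $P=0$. Otherwise, by \eqref{eq:hom}, we may assume that all masses equal one. The competitor $\prox(P)$ gives $\limsup_kG(P^k)\le G(P)$. Hence the measures $\prox(P^k)$ have bounded KL divergence from $Q$, and the plans $\pi_{P^k}$ are tight. By lower semicontinuity, every limit point is optimal for $P$ and the values converge. Uniqueness identifies the limit as $\pi_P$.
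\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weighted}]
Suppose first that $P_0$ and $P_1$ have finite support. Let $x_j$, $j\in J$, be their atoms in $S$, and let $a_j^i$ and $C_j^i$ be the corresponding numbers and cells for $P_i$.

\medskip\noindent{\bf Midpoints of cells.}
The open sets $A_j=\frac12(C_j^0+C_j^1)$, $j\in J$, are pairwise disjoint. Indeed, averaging \eqref{eq:mono} for $P_0$ and for $P_1$ shows that $(z-z')\cdot(x_j-x_k)>0$ whenever $z\in A_j$, $z'\in A_k$ and $j\ne k$.

Take $y_i\in C_j^i$ with $R_i(y_i)>0$, and let $z=(y_0+y_1)/2$. The inequality $R_i\ge e^{a_j^i-U_j}$ holds everywhere, with equality at $y_i$. By strong convexity of $U_j$,
\begin{equation}\label{eq:mid}
\sqrt{R_0(z)R_1(z)}\ge e^{(a_j^0+a_j^1)/2-U_j(z)}\ge\sqrt{R_0(y_0)R_1(y_1)}\;e^{|y_0-y_1|^2/(8\ell^2)}.
\end{equation}

\medskip\noindent{\bf Transport inside a cell.}
The measures $R_0|_{C_j^0}$ and $R_1|_{C_j^1}$ have the same mass, because $x_j\in S$. Let $T_j$ be the Brenier map from the first to the second. By \cite[Section 4]{McCann}, for $R_0$-almost every $y\in C_j^0$ it has a symmetric nonnegative Alexandrov derivative, and
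\[
R_0(y)=R_1(T_j(y))\det\nabla T_j(y).
\]
The map $z(y)=(y+T_j(y))/2$ is injective and takes values in $A_j$. The arithmetic--geometric mean inequality for the eigenvalues gives $\det\nabla z\ge(\det\nabla T_j)^{1/2}$. We apply the area formula for injective, approximately differentiable maps \cite[Section 5.5]{AGS}, followed by \eqref{eq:mid}:
\begin{align*}
\int_{A_j}\chi\sqrt{R_0R_1}\,dz
&\ge\int_{C_j^0\cap\{R_0>0\}}\big(\chi\sqrt{R_0R_1}\big)(z(y))\,\det\nabla z(y)\,dy\\
&\ge\int_{C_j^0}\chi(z(y))\,e^{|y-T_j(y)|^2/(8\ell^2)}R_0(y)\,dy .
\end{align*}
The measure $\Gamma=\sum_{j\in J}\delta_{x_j}\otimes(\mathrm{id},T_j)_\#(R_0|_{C_j^0})$ is a joining over $S$. Summing over the disjoint sets $A_j$, we obtain
\begin{equation}\label{eq:overlap}
\int\chi\sqrt{R_0R_1}\,dy\ge\int\chi\Big(\frac{y_0+y_1}2\Big)e^{|y_0-y_1|^2/(8\ell^2)}\,d\Gamma .
\end{equation}

\medskip\noindent{\bf The weight.}
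At $z=(y_0+y_1)/2$, the function $g$ has a supporting affine function of slope at most one. Hence
\[
\chi(y_0)+\chi(y_1)\le2\chi(z)\cosh\frac{\theta|y_0-y_1|}{2\ell}\le2\chi(z)\,e^{\theta^2|y_0-y_1|^2/(8\ell^2)}.
\]
Together with \eqref{eq:overlap}, this yields
\[
2\int\chi\sqrt{R_0R_1}\,dy\ge\int\big(\chi(y_0)+\chi(y_1)\big)e^{(1-\theta^2)|y_0-y_1|^2/(8\ell^2)}\,d\Gamma .
\]
Subtracting from the identity
\[
\int\chi\,(R_0+R_1)\,dy=\int\big(\chi(y_0)+\chi(y_1)\big)d\Gamma+\sum_{i=0,1}\int_{\{x\notin S\}}\chi(y)\,d\pi_i
\]
proves \eqref{eq:weighted}.

\medskip\noindent{\bf General measures.}
Write $P_i=M+N_i$ with $M=P_i|_S$. Approximate $M$ and $N_i$, as in Lemma \ref{lem:stab}, by finitely supported $M^k$ and $N_i^k$. Moving atoms slightly, we may assume that $M^k$ shares no atom with either $N_i^k$. Apply the result to $M^k+N_i^k$ with $S^k=\operatorname{supp}M^k$. Let $\Gamma^k$ be the joining, and let $\sigma_i^k$ be the restriction of the $i$-th plan to $\{x\notin S^k\}$.

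By Lemma \ref{lem:stab} these measures are tight, so along a subsequence $\Gamma^k\to\Gamma$ and $\sigma_i^k\to\sigma_i$. The $(x,y_i)$-marginal of $\Gamma$ and the measure $\sigma_i$ add up to $\pi_i$, and their first marginals are $M$ and $N_i$. They are therefore the restrictions of $\pi_i$ to $\{x\in S\}$ and $\{x\notin S\}$.

The right side of \eqref{eq:weighted} converges, because $\chi$ is bounded and continuous. The $\Gamma$-term is lower semicontinuous, because its integrand is continuous and nonnegative. Finally $H_\chi^2(R_0,R_1)$ is the squared Hellinger distance between $\chi R_0$ and $\chi R_1$, which is weakly lower semicontinuous. So \eqref{eq:weighted} passes to the limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:disp}]
The integrands are continuous and nonnegative, so by Lemma \ref{lem:stab} we may assume that $P$ has finite support. Let $t>0$ and put $u=|y-\bar x|/\ell$.

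For $0<\lambda<1$, the sets $(1-\lambda)\bar x_j+\lambda C_j$ are disjoint, by \eqref{eq:mono} and \eqref{eq:monobar}. The convex function $U_j-|\cdot-\bar x_j|^2/(2\ell^2)$ is minimal at $\bar x_j$. Therefore
\[
U_j\big((1-\lambda)\bar x_j+\lambda y\big)\le U_j(y)-(1-\lambda^2)|y-\bar x_j|^2/(2\ell^2).
\]
We use $R\ge e^{a_j-U_j}$ on the $j$-th set and change variables. For every Borel $h\ge0$, this gives
\begin{equation}\label{eq:dilate}
\lambda^d\int h\big((1-\lambda)\bar x+\lambda y\big)\,e^{(1-\lambda^2)u^2/2}\,d\pi_P\le\int h\,dR .
\end{equation}
With $h=1$ and $s=1-\lambda^2$ we get $\int e^{su^2/2}d\pi_P\le(1-s)^{-d/2}|P|$. Choose $s=t/(t+\sqrt d)$. Then $(1-s)^{-d/2}\le e^{t\sqrt d/2}$ and $tu\le su^2/2+t(t+\sqrt d)/2$, which proves \eqref{eq:disp}.

In the Gaussian case, $U_j(y)=|y-\bar x_j|^2/(2\ell^2)$ up to a constant, and $\bar x$ is a fixed positive multiple of $x$. Choose $v_j\in\partial g(\bar x_j)$. Then $|v_j|\le1$ and $(v_j-v_k)\cdot(x_j-x_k)\ge0$, so the translates $C_j+t\ell v_j$ are disjoint by \eqref{eq:mono}. Moreover,
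\[
U_j(y+t\ell v_j)-U_j(y)=\frac t\ell\,v_j\cdot(y-\bar x_j)+\frac{t^2|v_j|^2}2\le\frac t\ell\big(g(y)-g(\bar x_j)\big)+\frac{t^2}2 .
\]
Integrating $R\ge e^{a_j-U_j}$ over these translates proves \eqref{eq:dispG}.
\end{proof}

\section{Proof of the inclusion--exclusion theorem in Section \ref{sec:value}}\label{app:additive}

We first show that the Hellinger distance controls the first variation of $G$.

\begin{lemma}\label{lem:pot}
Let $P_0,P_1$ have finite support. For each common atom $x_j$, put $\delta_j=a_j^1-a_j^0$. Let $\nu_j=R_0|_{C_j^0}$ if $\delta_j\ge0$, and $\nu_j=R_1|_{C_j^1}$ otherwise. Then, for every weight $\chi\ge0$,
\[
\sum_j\delta_j^2\int\chi\,d\nu_j\le4H_\chi^2(R_0,R_1).
\]
\end{lemma}

\begin{proof}
If $\delta_j>0$, then $R_1\ge e^{\delta_j}R_0$ on $C_j^0$. Hence $\sqrt{R_1}-\sqrt{R_0}\ge\frac12\delta_j\sqrt{R_0}$ there. These cells are disjoint, so the terms with $\delta_j>0$ sum to at most $4\int\chi(\sqrt{R_1}-\sqrt{R_0})_+^2dy$. The terms with $\delta_j<0$ are bounded in the same way by the negative part.
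\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:additive}]
The sets $\{x:\bar x\in B\}$ and $\R^d\setminus B_r$ are closed. By Lemma \ref{lem:stab} we may thus assume that all three measures have finite support. Let $x_j$ be the atoms of $P_{\rm in}$ and $q_j$ their masses. For $s\in(0,1]$ put
\[
P_0=M+sP_{\rm in},\qquad P_1=P_0+P_{\rm out}.
\]
Terms linear in the mass cancel in the alternating sum. By Lemmas \ref{lem:cells} and \ref{lem:stab}, that sum equals $\varepsilon\int_0^1\sum_jq_j\delta_j(s)\,ds$.

Let $\chi=e^{-\dist(\cdot,B)/\ell}$. By \eqref{eq:weighted} and \eqref{eq:rhs}, $H_\chi^2(R_0,R_1)\le2e^{1/2+\sqrt d-r/\ell}$. Since $|\nu_j|\ge sq_j$, the measures $\omega_j=q_j\nu_j/|\nu_j|$ satisfy $\omega_j\le\nu_j/s$. Since $\bar x_j\in B$, we have $\chi(y)^{-1}\le e^{|y-\bar x_j|/\ell}$. Lemma \ref{lem:pot} and \eqref{eq:disp}, the latter with $t=2$ for both plans, give
\[
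\sum_j\delta_j^2\int\chi\,d\omega_j\le\frac8s\,e^{1/2+\sqrt d-r/\ell},\qquad
\sum_j\int\chi^{-2}d\omega_j\le\frac2s\,e^{2+2\sqrt d}.
\]
As $\sum_j|\omega_j|\le1$, H\"older's inequality with exponents $(2,4,4)$ yields
\[
\sum_jq_j|\delta_j|\le2^{7/4}e^{3/4}\,s^{-3/4}\,e^{\sqrt d-r/(2\ell)}.
\]
Integration in $s$ completes the proof, since $4\cdot2^{7/4}e^{3/4}<30$.
\end{proof}

\section{Proofs of the applications in Section \ref{sec:appl}}\label{app:appl}

\begin{proof}[Proof of Theorem \ref{thm:patch}]
Apply Theorem \ref{thm:weighted} to $P$ and $P|_{K_r}$, with $S=K_r$, $g=\dist(\cdot,K)$ and $\theta=1$. The second measure contributes nothing to the right side. Summing over $K$,
\[
H^2_{\R^d}(\widehat R,\prox(P))\le\int e^{|y-\bar x|/\ell}\sum_{K:\,\dist(\bar x,K)\ge r}e^{-\dist(\bar x,K)/\ell}\,d\pi_P .
\]
For $k\ge1$, at most $(2k+3)^d\le5^{kd}$ cubes satisfy $kr\le\dist(\bar x,K)<(k+1)r$. Put $q=5^de^{-r/\ell}=\delta(5e^{-4})^d<1/2$. The inner sum is then at most $2q$. By \eqref{eq:disp}, the error is at most $2qe^{1/2+\sqrt d}\le2\sqrt e\,(5e^{-3})^d\delta\le\delta$.
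\end{proof}

We turn to Theorem \ref{thm:clt}. Rescale space so that $\ell=\sqrt{\varepsilon_n/2}$ becomes $1$. The domain becomes a convex body $\Omega_n$ with volume of order $n$. The samples $X_1,X_2,\dots$ have a law $\mu$ with $n\mu\le C\,dx$, and $\bar x=x$ on $\Omega_n$. Constants below do not depend on $n$. By convexity, the open unit ball $B(x,1)$ meets $\Omega_n$ in volume at least $c$ for every $x\in\Omega_n$.

Adding a constant to $V$ only shifts all the $a_j$ by that constant and changes $G$ by a multiple of the mass. We may therefore take $V=0$ on $\Omega_n$. With $\eta_k=\sum_{i\le k}\delta_{X_i}$, equation \eqref{eq:hom} shows that $nZ_n/\varepsilon_n-G(\eta_n)$ is deterministic.

For a finite sum $\eta$ of unit point masses in $\Omega_n$, define
\[
D_xG(\eta)=G(\eta+\delta_x)-G(\eta),\quad D^2_{x,z}=D_xD_z,\quad L_x=2+\int e^{-|w-x|}\,d\eta(w).
\]

\begin{lemma}\label{lem:diff}
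For every such $\eta$ and all $x,z\in\Omega_n$,
\begin{gather}
|D_xG(\eta)|\le C+\log L_x,\qquad D_xG(\eta)\ge\tfrac12\log\eta(B(x,1))-C,\label{eq:D1}\\
|D^2_{x,z}G(\eta)|\le CL_xL_z\,e^{-|x-z|/4}.\label{eq:D2}
\end{gather}
\end{lemma}

\begin{proof}
By continuity we may assume that all points are distinct. For $s\in(0,1]$ let $P_0=\eta+s\delta_x$ and $P_1=P_0+\delta_z$. We index the numbers $a^i$ and the cells by their atoms. Then
\[
D_xG=\int_0^1a_x^0\,ds,\qquad D^2_{x,z}G=\int_0^1(a_x^1-a_x^0)\,ds.
\]

\medskip\noindent{\bf Size of the first variation.}
For $w\in\{x,z\}$, apply \eqref{eq:dilate} to $P_i$ with $\lambda=1/2$ and $h=e^{-|\cdot-w|}$. The value of $h$ at the midpoint is at least $h(y)e^{-u/2}$, and $3u^2/8-u/2\ge u-3/2$. Hence $\int h(y)e^ud\pi_i\le C\int h\,dR_i$. By the Cauchy--Schwarz inequality,
\[
\int h\,dR_i\le C\int h(y)e^{-u}d\pi_i\le C\int h\,dP_i\le CL_w .
\]
If $w$ is an atom of $P_i$, then $\int h\,dR_i\ge ce^{a_w^i}$ and $P_i(\{w\})\le(2\pi)^{d/2}e^{a_w^i}$. Thus
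\begin{equation}\label{eq:abounds}
cs\le e^{a_x^i}\le CL_x,\qquad e^{a_z^1}\le CL_z .
\end{equation}
Integration in $s$ gives the first bound in \eqref{eq:D1}.

\medskip\noindent{\bf Lower bound.}
Let $w\in B(x,1)$ be an atom of $\eta$. Since $R_0\ge e^{a_w^0-U_w}$, we have $\int_{C_x^0}e^{-U_w}\le se^{-a_w^0}$. Also $\int_{\Omega_n}e^{U_w-2U_x}\le C$. By Cauchy--Schwarz,
\[
s^2=e^{2a_x^0}\Big(\int_{C_x^0}e^{-U_x}\Big)^2\le Cs\,e^{2a_x^0-a_w^0}.
\]
Consequently $R_0(y)\le Cs^{-1}e^{2a_x^0}e^{-(|y-x|-1)_+^2/2}$ on the cells of all such atoms. Integrating over these cells gives $\eta(B(x,1))\le Cs^{-1}e^{2a_x^0}$. We take logarithms and integrate in $s$ to obtain the second bound in \eqref{eq:D1}.

\medskip\noindent{\bf Pair interaction.}
Take $\chi=e^{-|\cdot-x|}$ and $S=\R^d\setminus\{z\}$ in Theorem \ref{thm:weighted}. With \eqref{eq:abounds}, this gives
\[
H_\chi^2(R_0,R_1)\le\int\chi\,e^{a_z^1-U_z}dy\le CL_ze^{-|x-z|}.
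\]
The measure $\nu_x$ of Lemma \ref{lem:pot} has mass $s$, and $\int\chi^{-1}d\nu_x\le CL_x$ by \eqref{eq:abounds}. Hence $\int\chi\,d\nu_x\ge s^2/(CL_x)$, and that lemma yields
\[
|a_x^1-a_x^0|\le Cs^{-1}(L_xL_z)^{1/2}e^{-|x-z|/2}.
\]
By \eqref{eq:abounds} we also have $|a_x^1-a_x^0|\le Cs^{-1/2}L_x$. The geometric mean of these two bounds is at most $Cs^{-3/4}L_xL_ze^{-|x-z|/4}$. Integration in $s$ proves \eqref{eq:D2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Let $N$ be an independent Poisson variable with mean $n$, so that $\eta_N$ is a Poisson process of intensity $\Lambda=n\mu$. Since $\Lambda\le C\,dx$, we have $\sup_x\E e^{L_x}\le C$ both for $\eta_N$ and for $\eta_k$ with $k\le2n$. Put
\[
h(\eta)=\int D_xG(\eta)\,d\mu(x),\qquad\beta=\E h(\eta_n),\qquad F=G(\eta_N)-\beta(N-n).
\]
By Lemma \ref{lem:diff}, $|\beta|\le C$ and $|G(\eta_k)|\le Ck^2$, so $F$ is square integrable. The same lemma gives
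\[
A:=\sup_x\|D_xF\|_4\le C,\qquad J(x,z):=\|D^2_{x,z}F\|_4\le Ce^{-|x-z|/4}.
\]

\medskip\noindent{\bf Variance.}
We use the argument of \cite{ST}. If $v_k$ is the variance of the $k$-th Wiener--It\^o chaos of $F$, then $\Var F=\sum_kv_k$ and
\[
I_1:=\E\!\int(D_xF)^2d\Lambda=\sum_kkv_k,\qquad I_2:=\E\!\iint(D^2_{x,z}F)^2d\Lambda\,d\Lambda=\sum_kk(k-1)v_k .
\]
By Cauchy--Schwarz, $I_1^2/(I_1+I_2)\le\Var F\le I_1$. The bounds on $A$ and $J$ give $I_1,I_2\le Cn$.

Partition $\Omega_n$ into $O(n)$ sets of diameter less than one. For $c$ small, the sets of $\Lambda$-mass at least $c$ carry half of $\Lambda$. For $x$ in such a set, $\eta_N(B(x,1))$ exceeds any fixed number with probability bounded below. By \eqref{eq:D1}, the event $\{D_xF\ge1\}$ then has probability bounded below too. Thus $I_1\ge cn$, and $\sigma^2:=\Var F\asymp n$.

\medskip\noindent{\bf Normal approximation.}
By \cite[Theorem 1.1]{LPS} and H\"older's inequality, the $W_1$ distance between the law of $(F-\E F)/\sigma$ and $\mathcal N(0,1)$ is at most
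\[
\frac{4A}{\sigma^2}\Big\|\int J(x,\cdot)\,d\Lambda(x)\Big\|_{L^2(\Lambda)}
+\frac1{\sigma^2}\Big\|\int J(x,\cdot)^2\,d\Lambda(x)\Big\|_{L^2(\Lambda)}
+\frac{A^3n}{\sigma^3}.
\]
The inner integrals are bounded, so this is $O(n^{-1/2})$.

\medskip\noindent{\bf Fixed sample size.}
We carry out a quantitative form of the usual de-Poissonization \cite{PY}. For $m+k\le2n$, telescoping gives
\[
G(\eta_{m+k})-G(\eta_m)=\sum_{m<j\le m+k}D_{X_j}G(\eta_m)+\sum_{m<j\le m+k}\Xi_j,
\]
where $\Xi_j=\sum_{m<i<j}D^2_{X_i,X_j}G(\eta_{i-1})$. Bound each term of $\Xi_j$ by \eqref{eq:D2}, with $L$ computed from $\eta_{2n}$. Conditionally on any three sample points, the values of $L$ at those points have bounded fourth moments. Therefore
\[
\E\,\Xi_j^2\le C\sum_{m<i,i'<j}\E\,e^{-(|X_i-X_j|+|X_{i'}-X_j|)/4}\le C\Big(\frac kn+\frac{k^2}{n^2}\Big)\le\frac{Ck}n .
\]
Given $\eta_m$, the terms of the first sum are independent with mean $h(\eta_m)$. That sum is thus within $C\sqrt k$ of $kh(\eta_m)$ in $L^2$. By \eqref{eq:D2}, $\|h(\eta_i)-h(\eta_{i-1})\|_2\le C/n$ for $1\le i\le2n$. This gives $|\E h(\eta_m)-\beta|\le C|m-n|/n$ and, by the Efron--Stein inequality, $\Var h(\eta_m)\le C/n$.

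On the event $\{N\le2n\}$, condition on $N$ and take $m=\min(n,N)$ and $k=|N-n|$. The conditional $L^2$ norm of $F-G(\eta_n)$ is at most
\[
C\big(k^{1/2}+kn^{-1/2}+k^{3/2}n^{-1/2}+k^2n^{-1}\big).
\]
The event $\{N>2n\}$ contributes $O(1)$, by the bound $|G(\eta_k)|\le Ck^2$ and the Poisson tails. Hence $\|F-G(\eta_n)\|_2\le Cn^{1/4}$. Since $\sigma\asymp\sqrt n$, it follows that $\Var G(\eta_n)\asymp n$ for large $n$, and that the standardized versions of $F$ and $G(\eta_n)$ differ by $O(n^{-1/4})$ in $L^2$. Both assertions follow, because $Z_n$ equals $(\varepsilon_n/n)G(\eta_n)$ up to a deterministic constant.
\end{proof}

\section{Examples: proof of Proposition \ref{prop:sharp}}\label{app:examples}

\noindent{\bf The exponent.}
Measure lengths in units of $\ell$, and describe $P$ by its image $\bar P$ under $x\mapsto\bar x$. Up to a term that depends only on $P$, the objective in \eqref{eq:def}, divided by $\varepsilon$, is $\frac12W_2^2(\bar P,R)+\int R\log R$.

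Suppose that $R=e^f$ has Gaussian tails, that $f$ is $C^1$, and that $y+f'(y)$ is bounded and nondecreasing. Then $R$ is the proximal minimizer for $\bar P=(\mathrm{id}+f')_\#R$. Indeed, $a(\bar x)=\min_y\{f(y)+\frac12|y-\bar x|^2\}$ is attained at every $y$ with $y+f'(y)=\bar x$, and the argument of \eqref{eq:verify} applies with $\int a\,d\bar P$ in place of $p\cdot a$.

Put $L=r+1$ and $\zeta=e^{-L-1/2}$. Let $f$ be the even solution of $f''=e^f-1$ with $f(0)=\zeta$. It increases on the positive axis, and
\[
(f')^2\le2(e^f-1-f)\le f^2e^f .
\]
It therefore reaches the value $1$ no earlier than $\int_\zeta^1e^{-t/2}\,dt/t\ge\log(1/\zeta)-1/2=L$. So $\zeta\le f\le1$ and $|f'|\le2$ on $[-L,L]$. Extend $f$ beyond this interval as a $C^1$ function with $f''=-1$, and set $R_1=e^f$. Its mass $Z$ satisfies $2L+\sqrt{2\pi}\le Z\le CL$.

The map $\mathrm{id}+f'$ has derivative $R_1$ on $(-L,L)$ and is constant on each remaining half-line. Hence $\bar P_1$ is Lebesgue measure on an interval containing $(-L,L)$, plus an atom at each endpoint. The same description holds for the measure $\bar P_0$ associated with
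\[
R_0(y)=e^{-(|y|-L')_+^2/2},\qquad 2L'+\sqrt{2\pi}=Z,
\]
since $L'\ge L$. After division by $Z$, the inputs are probability measures that coincide on $B_r=\{|\bar x|<L\}$, and
\[
H_B^2\ge\frac{2(e^{\zeta/2}-1)^2}Z\ge\frac{\zeta^2}{2Z}\ge\frac{c\,e^{-2r}}{1+r}.
\]

\medskip\noindent{\bf The offset.}
Let $P_0$ and $P_1$ be the unit masses at $0$ and at $(-8,\dots,-8)$. Both points have center $0$, which is at distance $\sqrt d/4$ from $B=\{y:\sum_ky_k\ge d/4\}$. By Lemma \ref{lem:cells}, $R_0$ and $R_1$ are product measures whose factors are proportional to $e^{-t^2/2}$ and $e^{-8t-t^2/2}$ on $[0,1]$. The first factor has mean at least $1-e^{-1/2}>1/4$, and the second has mean at most $1/8$. By the law of large numbers,
\[
H_B^2(R_0,R_1)\ge\big(\sqrt{R_0(B)}-\sqrt{R_1(B)}\big)^2\longrightarrow1 .
\]

\medskip\noindent{\bf The reference measure.}
Let $P_0=\frac1{N+1}\sum_{j=0}^{N-1}\delta_{j+1/2}$ and $P_1=P_0+\frac1{N+1}\delta_{-1/2}$. Sending every atom of $P_1$ to its right neighbor produces $Q$. For $P_0$, send the fraction $(j+1)/(N+1)$ of the atom at $j+1/2$ to the right and the rest to the left. This produces $\frac N{N+1}Q$. In both cases all mass moves the least possible distance, and the output is a multiple of $Q$. Both terms of \eqref{eq:def} are thus minimal at once, for every $\varepsilon$. Therefore
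\[
H^2_{[N/2,\infty)}(R_0,R_1)\ge\frac12\Big(1-\sqrt{\tfrac N{N+1}}\Big)^2\ge\frac1{8(N+1)^2}.
\]
This completes the proof. \qed

\end{document}
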